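# SHATTERING AND EXACT POLYNOMIAL RATES IN THE STRONG INVARIANCE PRINCIPLE

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a countable, uniformly bounded class of functions, and let $1<\alpha<2$. We prove that the empirical sums indexed by $\mathcal F$ have, for every underlying law, an almost sure Gaussian approximation with error $O(n^{1-1/\alpha})$ if and only if the shattering function of the symmetric convex hull of $\mathcal F$ is $O(\varepsilon^{-\alpha})$. No logarithm is lost. For Vapnik–Chervonenkis classes of dimension $d\ge2$, the error is $O(n^{1/2-1/(2d)})$.

*AMS subject classifications.* Primary 60F17; secondary 60F15, 60C05.
*Key words and phrases.* Shattering, Donsker classes, strong approximation, discrepancy.

**1. Introduction.** Over a uniform Donsker class, the empirical process approaches its Gaussian limit at a speed that does not depend on the underlying probability [10]. One would like to know what this speed is, and which feature of the class decides it. We answer both questions, up to constant factors, for every polynomial speed slower than $n^{-1/2}$.

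Throughout, $\mathcal F$ is a countable, uniformly bounded class of measurable functions on a space $\Omega$, and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu(f)|$. Given a probability $P$, let $(X_i)$ be i.i.d. of law $P$. Let $(G_i)$ be i.i.d. centered Gaussian processes indexed by $\mathcal F$, with the covariance of $(f(X_1))_{f\in\mathcal F}$. Set

$$U_n=\sum_{i\le n}(\delta_{X_i}-P),\qquad V_n=\sum_{i\le n}G_i .$$

A *coupling* is a construction of the two sequences on one probability space. Write

$$\Delta_n=\sup_P\ \inf_{\text{couplings}}E\|U_n-V_n\|_{\mathcal F}.$$

Thus $\Delta_n/\sqrt n$ is the rate in the uniform central limit theorem, measured in the Kantorovich distance. A strong invariance principle asks for more: one coupling must serve for all $n$.

For half-lines, Komlós, Major and Tusnády [12] obtained a logarithmic error. Their dyadic method was extended in [15, 19, 11, 5], under geometric hypotheses on the class and the law. For Vapnik–Chervonenkis (VC) classes of sets of bounded perimeter in the $d$-dimensional cube, with the uniform law, it gives $n^{1/2-1/(2d)}\sqrt{\log n}$ at a fixed $n$ [19]. This power of $n$ cannot be lowered [1]. For certain classes of smooth functions, the exact order at a fixed $n$ was recently found in [24].

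For arbitrary laws, the standard approach is that of Dudley and Philipp [8], who discretize the class and apply a finite-dimensional coupling. In this way Berthet and Mason [2] obtain $n^{1/2-1/(2+10d)}$, up to logarithms, for VC dimension $d$ and fixed $n$, together with a weaker almost sure bound. See [4] for recent developments.

The quantity that decides the rate comes from Talagrand's study [23] of uniform Donsker classes.

DEFINITION 1.1. A class of functions *$\varepsilon$-shatters* a finite set $A$ if there are levels $(a(x))_{x\in A}$ with the following property: for each $B\subset A$, some $f$ in the class satisfies $f\le a$ on $B$ and $f\ge a+\varepsilon$ on $A\setminus B$. The *shattering function* of the class is the supremum of the sizes of the $\varepsilon$-shattered sets.

Talagrand showed that, under a regularity condition, the shattering function determines the Koltchinskii–Pollard entropy within logarithmic factors. These factors were reduced in [17] and removed in [20].

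The norm $\|\cdot\|_{\mathcal F}$ does not change when $\mathcal F$ is replaced by its symmetric convex hull $\widehat{\mathcal F}$, so we work with the hull. Let $S(\varepsilon)$ be the shattering function of $\widehat{\mathcal F}$, and let

$$\omega(k)=\sup\{\varepsilon>0;\ S(\varepsilon)\ge k\},\qquad \sup\emptyset=0 .$$

Suppose that $\widehat{\mathcal F}$ $\varepsilon$-shatters $A$. Subtracting two functions that realize opposite patterns, we see that every signed measure $\mu$ on $A$ satisfies

$$\|\mu\|_{\mathcal F}\ge\frac\varepsilon2\sum_{x\in A}|\mu(x)|. \tag{1.1}$$

This leads to a simple obstruction.

PROPOSITION 1.2. *There is a universal constant $c>0$ such that $\Delta_n\ge c\,n\,\omega(n)$ for $n\ge2$.*

Our main result is that, in the polynomial range, there is no other obstruction, even when all values of $n$ are treated at once.

THEOREM 1.3. *Let $0<\eta\le1/4$, and let $R$ be a positive sequence such that*

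$$\Big(\frac nk\Big)^{\eta}\le\frac{R(n)}{R(k)}\le\Big(\frac nk\Big)^{1/2-\eta},\qquad 1\le k\le n. \tag{1.2}$$

(i) *If $k\,\omega(k)\le R(k)$ for all $k$, then for every $P$ there is a coupling such that*

$$E\sup_{n\ge1}\frac{\|U_n-V_n\|_{\mathcal F}}{R(n)}\le C, \tag{1.3}$$

*where $C$ depends only on $\eta$.*

(ii) *If $k\,\omega(k)/R(k)$ is unbounded, there is a $P$ such that, for every coupling, the supremum in* (1.3) *is almost surely infinite.*

In particular, $\Delta_n$ has the exact order $n\,\omega(n)$ whenever the latter sequence is comparable to one satisfying (1.2). Taking for $R$ a multiple of a power gives the following.

COROLLARY 1.4. *For $1<\alpha<2$, these conditions are equivalent:*

(a) $S(\varepsilon)=O(\varepsilon^{-\alpha})$ *as $\varepsilon\to0$;*

(b) $\Delta_n=O(n^{1-1/\alpha})$;

(c) *for every $P$, there is a coupling with $\|U_n-V_n\|_{\mathcal F}=O(n^{1-1/\alpha})$ almost surely.*

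By Proposition 1.4 of [23], condition (a) holds whenever $\widehat{\mathcal F}$ has Koltchinskii–Pollard entropy $O(\varepsilon^{-\alpha})$. We do not determine the exact rate when $\alpha\le1$ or $\alpha=2$. Some lower restriction on the growth of $R$ is necessary, since even for one nondegenerate indicator the almost sure error cannot be $o(\log n)$ (see [12]).

COROLLARY 1.5. *Let $\mathcal F$ consist of the indicators of a countable class of sets that cuts at most $Bk^d$ subsets out of any $k$ points, where $d>1$. Then for every $P$ there is a coupling with*

$$E\sup_{n\ge1}\frac{\|U_n-V_n\|_{\mathcal F}}{n^{1/2-1/(2d)}}\le C(B,d).$$

*This applies to classes of VC dimension at most $d$, for each integer $d\ge2$. One such class has $\Delta_n\ge c\,n^{1/2-1/(2d)}$ for all $n\ge2$.*

PROOF. By Matoušek's theorem [16], any $k$ points admit signs with $\|\sum\pm\delta_{x_i}\|_{\mathcal F}\le C(B,d)k^{1/2-1/(2d)}$. By (1.1), twice this quantity bounds $k\,\omega(k)$, so Theorem 1.3 applies. Classes of VC dimension at most $d$ satisfy the hypothesis by the Sauer–Shelah lemma.

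For the last assertion, take the affine hyperplanes of the spaces $\mathbb F_q^d$, $q=2,4,8,\dots$, regarded as disjoint. A shattered set lies in a hyperplane and is affinely independent, so it has at most $d$ points. Choose $q$ with $n\le q^d\le2^dn$. A random hyperplane $H$ of $\mathbb F_q^d$ contains a given point with probability $1/q$. It contains two given points with a probability that is the same for all pairs and is at most $1/q^2$. Hence, for $\mu$ carried by $n$ points of this space,

$$\|\mu\|_{\mathcal F}^2\ge E\mu(H)^2\ge\frac1{2q}\sum\mu(x)^2\ge\frac1{2qn}\Big(\sum|\mu(x)|\Big)^2 .$$

This is (1.1) with $\varepsilon=\sqrt{2/(qn)}$, and the proof of Proposition 1.2 uses nothing else. $\square$

The difficulty in Theorem 1.3 is already present in the following finite-dimensional statement, which we prove along the way. Here and below, $\xi=(\xi_i)$ is a vector of independent random signs and $g=(g_i)$ is a standard Gaussian vector.

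THEOREM 1.6. *Let $0<\eta\le1/4$, and let $z_1,\dots,z_n$ be vectors in a normed space. Assume that every set $I$ of indices admits signs with $\|\sum_{i\in I}\pm z_i\|\le D(|I|/n)^\eta$. Then $\xi$ and $g$ can be coupled so that*

$$E\Big\|\sum_{i\le n}(\xi_i-g_i)z_i\Big\|\le C(\eta)D .$$

For example, let $M$ be an $n\times n$ matrix with entries in $[-1,1]$. Spencer [22] showed that any $k$ of its columns have a signed sum of supremum norm at most $C\sqrt{k\log(2n/k)}$. There is therefore a coupling with $E\|M\xi-Mg\|_\infty\le C\sqrt n$. In other words, Spencer's bound holds for the transport of the whole Gaussian measure onto the uniform measure on signs. A union bound over the rows would cost a factor $\sqrt{\log n}$, and most of our work goes into avoiding such a loss.

Several of our tools are borrowed. The dyadic scheme in time is that of [12]. Stein kernels were used for strong approximation by Chatterjee [6], and Brownian martingales for Wasserstein central limit theorems in [9]. The duality argument for Proposition 2.1 follows [13]. Lemma 3.1 is a variant of the $\ell$-position and of Pisier's estimate for the Gaussian projection [18], close in spirit to the factorization in [7]. The chaining for squares in Lemma 3.3 is as in [21]. The new ingredient is Proposition 2.2, which we prove by analyzing, rank by rank, martingales confined to a convex set.

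**2. The halving argument.** We begin with the lower bounds.

PROOF OF PROPOSITION 1.2. Let $P$ be uniform on a set of $n$ points satisfying (1.1). By (1.1), a signed measure on this set is determined by its values on $\mathcal F$. The measure $U_n$ has integer masses. The masses of $V_n$ are distributed like $g_i-\bar g$, where $\bar g=n^{-1}\sum g_i$. So every coupling satisfies

$$E\|U_n-V_n\|_{\mathcal F}\ge\frac{\varepsilon n}2E\operatorname{dist}(g_1-\bar g,\mathbb Z)\ge c\,\varepsilon n .\qquad\square$$

PROOF OF THEOREM 1.3(ii). Put $k_0=n_0=1$. For $j\ge1$, define recursively $p_j=2^{-j}/n_{j-1}$ and $n_j=k_j/p_j$, where $k_j>j$ is chosen so that

$$k_j\omega(k_j)\ge jR(k_j)/p_j\ge jR(n_j),\qquad (n_j+1)^{k_0+\dots+k_{j-1}}\le2^{k_j}.$$

Let $P_j$ be uniform on a set of $k_j$ points that is $\varepsilon_j$-shattered by $\widehat{\mathcal F}$, with $\varepsilon_j=\omega(k_j)/2$. Let $P=\sum_{j\ge0}p_jP_j$, where $P_0$ is a point mass and $p_0$ is the remaining weight.

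With probability tending to $1$, none of the first $n_j$ observations is drawn from a component of index larger than $j$, and at most $2k_j$ are drawn from $P_j$. In that case $U_{n_j}$ belongs to a fixed set of at most $2^{k_j}\binom{3k_j}{k_j}\le16^{k_j}$ elements.

On the other hand, $\operatorname{Var}_P\ge p_j\operatorname{Var}_{P_j}$. Anderson's inequality and (1.1) give, for every fixed $v\in\mathbb R^{\mathcal F}$,

$$\Pr\big(\|V_{n_j}-v\|_{\mathcal F}\le c\,\varepsilon_jk_j\big)\le\Pr\Big(\sum_{i\le k_j}|g_i-\bar g|\le2ck_j\Big)\le32^{-k_j}.$$

The last inequality holds for a small universal $c$, because the sum dominates $\sum_{i\le k_j/2}|g_{2i}-g_{2i-1}|$. By a union bound, $\|U_{n_j}-V_{n_j}\|_{\mathcal F}/R(n_j)\to\infty$ in probability, whatever the coupling. $\square$

We turn to the upper bounds. Set $\gamma=\eta/2$. From now on, $C$ is a constant depending only on $\eta$, whose value may change from line to line.

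We need to control tails as well as expectations. Fix $\kappa\ge1$ and put $u=\log(e\kappa)$. For a random variable $Z\ge0$, let

$$[Z]=\min_{a\ge0}\big(a+\kappa E(Z-a)_+\big)=\sup\{E\lambda Z;\ 0\le\lambda\le\kappa,\ E\lambda\le1\}.$$

This is the average of the top fraction $1/\kappa$ of the distribution of $Z$. It is subadditive, and

$$EZ\le[Z]\le\kappa EZ,\qquad E(Z-[Z])_+\le[Z]/\kappa. \tag{2.1}$$

Jensen's inequality gives $[Z]\le u+\log Ee^Z$, and $[Z^a]\le[Z]^a$ for $0<a\le1$. Writing $Z\le w+(Z-w)_+$ and using (2.1), we also get

$$[Z]\le w\ \text{ conditionally on a $\sigma$-algebra}\quad\Longrightarrow\quad[Z]\le2[w]. \tag{2.2}$$

For random vectors in a normed space, let $d(Y,Y')$ be the infimum of $[\,\|Y-Y'\|\,]$ over couplings. It satisfies the triangle inequality.

Denote by $B_2$ and $B_\infty$ the Euclidean unit ball and the cube $[-1,1]^n$, and by $|\cdot|$ the Euclidean norm. A *body* is a compact, convex, symmetric set $K\subset\mathbb R^n$ with nonempty interior. Given a body $K$, we equip $\mathbb R^n$ with the norm $\|y\|=\sup_{f\in K}\langle f,y\rangle$. Its dual norm is the gauge $\|\cdot\|_K$. Define a seminorm by

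$$N(a)=\sup_\varphi\sum_{i\le n}a_i\,E\,g_i\,\partial_i\varphi(g),$$

where the supremum is over the Lipschitz functions $\varphi$ with

$$\|\nabla\varphi\|_K\le\kappa\ \text{ a.e.},\qquad E\|\nabla\varphi(g)\|_K\le1. \tag{2.3}$$

The proof rests on two principles. The first says that $N$ controls the cost of changing the variances of the coordinates, even by random amounts.

PROPOSITION 2.1. *Let $Y$ and $\tau$ be random vectors in $\mathbb R^n$, with $Y$ square integrable and $\tau$ bounded. Assume that $EY_i\psi(Y)=E\tau_i\partial_i\psi(Y)$ for each $i$ and each bounded smooth $\psi$ with bounded gradient. Then*

$$d(Y,g)\le3[N(\tau-\mathbf 1)],\qquad\mathbf 1=(1,\dots,1).$$

The second says that independent changes are cheap. Let $e_k(K)$ be the infimum of the $\varepsilon$ for which $K$ is covered by at most $e^k$ translates of $\varepsilon B_\infty$.

PROPOSITION 2.2. *If the body $K$ satisfies*

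$$e_k(K)\le(n/k)^{1-\gamma},\qquad1\le k\le n, \tag{2.4}$$

*then $[N(\xi)]\le Cn(1+u^2n^{-\gamma/8})$.*

Both propositions are proved in Section 3. In the rest of this section we deduce the theorems from them. Shattering enters through the next lemma.

LEMMA 2.3. *Let $K_0\subset\mathbb R^n$ be bounded, convex and symmetric. Assume that, for $1\le k\le n$, it $\varepsilon$-shatters no set of $k$ coordinates when $\varepsilon>(n/k)^{1-\eta}$. Then $K_0\subset CK$ for a body $K$ satisfying* (2.4).

PROOF. We use the following consequence of estimate (1.4) of Rudelson and Vershynin [20], in which $c$ is universal. If a subset of $B_\infty$ $c$-shatters no set of more than $v$ coordinates, where $0<v\le n$, then its $1/4$-separated subsets for the supremum norm have at most $\exp(Cv\log^2(e^2n/v))$ elements.

Apply this, after rescaling, to the intersections of $K_0$ with cubes of radius $4^j\varepsilon$, $j\ge1$. The shattering function of $K_0$ at a scale $t$ is at most $n\min(1,t^{-1/(1-\eta)})$. Summing over $j$, we find that for $\varepsilon\ge1$ the logarithm of the covering number of $K_0$ at radius $\varepsilon$ is at most

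$$Cn\,\varepsilon^{-1/(1-\eta)}\log^2(e\varepsilon)\le Cn\,\varepsilon^{-1/(1-\gamma)}.$$

Take $K=(\overline{K_0}+B_\infty)/C$. $\square$

Signs do not satisfy the hypothesis of Proposition 2.1, but mixtures of signs and Gaussians do. We therefore halve the proportion of Gaussian coordinates repeatedly.

LEMMA 2.4. *Under* (2.4), *$d(\xi,g)\le Cn(1+u^4n^{-\gamma/8})$.*

PROOF. Let $Y^j$ have independent coordinates, each a standard Gaussian with probability $2^{-j}$ and a random sign otherwise. Thus $Y^0$ is Gaussian, and $d(Y^j,\xi)\to0$.

For $Y=Y^1$, put $\tau_i=0$ if $Y_i$ is a sign. Otherwise put $\tau_i=1+1_{\{|Y_i|\le1\}}/(2\phi(Y_i))$, where $\phi$ is the normal density. Then $0\le\tau_i\le4$ and $E\tau_i=1$. In one variable,

$$EY_i\psi(Y_i)=\frac12E\psi'(g_i)+\frac14\int_{-1}^1\psi'=E\tau_i\psi'(Y_i),$$

so Proposition 2.1 applies. The symmetrization and contraction inequalities [14] hold for every convex increasing function of a seminorm, hence for $[\,\cdot\,]$. They give $[N(\tau-\mathbf 1)]\le4[N(\xi)]$. Therefore

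$$d(Y^1,Y^0)\le Cn(1+u^2n^{-\gamma/8}). \tag{2.5}$$

Now let $I$ be the set of Gaussian coordinates of $Y^j$. Replacing these by independent copies of $Y^1_1$ produces the law of $Y^{j+1}$. The projection of $K$ on $\mathbb R^I$, multiplied by $(|I|/n)^{1-\gamma}$, satisfies (2.4) in dimension $|I|$. Apply (2.5) conditionally on $I$ and on the other coordinates, and then use (2.2):

$$d(Y^{j+1},Y^j)\le Cn(1+u^2n^{-\gamma/8})\big([\,|I|\,]/n\big)^{\gamma/2}.$$

We have both $[\,|I|\,]\le u+2n2^{-j}$ and $[\,|I|\,]\le\kappa n2^{-j}$. Use the first bound for $2^j\le\kappa n$ and the second afterwards. The sum over $j$ of the last factor is then at most $C(1+u^2n^{-\gamma/8})$. $\square$

PROOF OF THEOREM 1.6. Let $K_0$ be the set of vectors $(f(z_i))_{i\le n}$, where $f$ ranges over the dual unit ball. By (1.1), the set $(n/2D)K_0$ satisfies the hypothesis of Lemma 2.3. Apply Lemma 2.4 with $\kappa=1$. $\square$

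We now assume the hypothesis of Theorem 1.3(i). It is enough to prove (1.3) when $\mathcal F$ and $\Omega$ are finite and the supremum is restricted to $n\le n_0$. To see this, exhaust $\mathcal F$ by finite classes, let $n_0\to\infty$, and approximate the law of $(f(X_1))_{f\in\mathcal F}$ weakly using finitely supported probabilities on $\Omega$. The resulting couplings form a tight family on $(\mathbb R^{\mathcal F}\times\mathbb R^{\mathcal F})^{\mathbb N}$. Any limit point has the right marginals, and it satisfies (1.3) by lower semicontinuity and monotone convergence. One then generates $(G_i)$ from its conditional law given $(f(X_i))_{f,i}$.

The next lemma couples the difference of two half-samples with a Gaussian that is independent of their union.

LEMMA 2.5. *Let $X_i,X_i'$ be i.i.d. of law $P$, and set*

$$\Sigma=\sum_{i\le n}(\delta_{X_i}+\delta_{X_i'}),\qquad D=\sum_{i\le n}(\delta_{X_i}-\delta_{X_i'}).$$

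*One can construct $\Gamma$, distributed like $V_{2n}$ and independent of $\Sigma$, such that*

$$[\,\|D-\Gamma\|_{\mathcal F}]\le CR_u(n),\qquad\text{where } R_u(n)=R(n)(1+u^4n^{-\gamma/8}).$$

PROOF. Put $Z_i=\delta_{X_i}-\delta_{X_i'}$ for $i\ge1$. Fix the first $k$ pairs of points. By (1.2), Lemma 2.3 applies to the trace of $\widehat{\mathcal F}$ on these $2k$ points, multiplied by $2k/R(2k)$. Taking differences of coordinates at most doubles distances in the supremum norm. So there is a body $K\subset\mathbb R^k$, satisfying (2.4) in dimension $k$, for which

$$\Big\|\sum_{i\le k}y_iZ_i\Big\|_{\mathcal F}\le C\,\frac{R(k)}k\,\|y\|. \tag{2.6}$$

Let $\nu_k$ be the conditional law of $k^{-1/2}\sum_{i\le k}g_iZ_i$ given the points. We compare $\nu_k$ with $\nu_{2k}$. Their joint distribution is unchanged if we form $\nu_k$ by choosing one element at random from each pair $(Z_i,Z_{k+i})$. Then $\nu_k$ is the law of

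$$(2k)^{-1/2}\sum_{i\le2k}\sqrt{\tau_i}\,g_iZ_i,\qquad\tau_i=1+\xi_i,\quad\tau_{k+i}=1-\xi_i\quad(i\le k).$$

For fixed $\tau$, Proposition 2.1 applies to $Y=(\sqrt{\tau_i}g_i)$. Split $\tau-\mathbf 1$ into its two halves and use contraction, Proposition 2.2, (2.6) and (2.2). This gives

$$[d(\nu_k,\nu_{2k})]\le CR_u(k)/\sqrt k .$$

Since $\mathcal F$ is finite, the law of large numbers gives $d(\nu_k,\nu)\to0$ almost surely, where $\nu$ is the law of $\sqrt2G_1$. Summing over $k=n,2n,4n,\dots$ and using the upper bound in (1.2), we get

$$[d(\nu_n,\nu)]\le CR_u(n)/\sqrt n .$$

Finally, $(\Sigma,D)$ has the law of $(\Sigma,\sum_{i\le n}\xi_iZ_i)$. Condition on the points. By Lemma 2.4 and (2.6), the distance from $\sum_{i\le n}\xi_iZ_i$ to the law of $V_{2n}$ is at most $CR_u(n)+\sqrt n\,d(\nu_n,\nu)$. Choose $\Gamma$ accordingly. Its conditional law does not depend on the points, and (2.2) finishes the proof. $\square$

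PROOF OF THEOREM 1.3(i). Let $m\ge n_0$ be a power of $2$. Consider the dyadic intervals $I\subset\{1,\dots,m\}$ with $|I|\ge2$. Let $h_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Put

$$\Sigma_I=\sum_{i\in I}\delta_{X_i},\qquad D_I=\sum_ih_I(i)\delta_{X_i},\qquad b_I=\max I .$$

Given the sample, draw the $\Gamma_I$ independently. For $\Gamma_I$, use the conditional law given $(\Sigma_I,D_I)$ provided by Lemma 2.5 with $\kappa=b_I^4$.

The $\Gamma_I$ are independent. Indeed, list the intervals by decreasing length. The pairs $(\Sigma_{I'},D_{I'})$ that precede $I$ are invariant under permutations of the observations in $I$. So, given $\Sigma_I$, the pair $(D_I,\Gamma_I)$ is independent of the preceding $\Gamma_{I'}$. Moreover, $\Gamma_I$ is independent of $\Sigma_I$.

Take $V_m$ independent of all these variables, and define

$$G_i=\frac{V_m}m+\sum_I\frac{h_I(i)}{|I|}\Gamma_I .$$

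By orthogonality of the Haar system, the $G_i$ are i.i.d. with the required law. The same formula expresses $\delta_{X_i}-P$ in terms of $U_m$ and the $D_I$. Therefore

$$\|U_n-V_n\|_{\mathcal F}\le\frac nm\|U_m-V_m\|_{\mathcal F}+\sum_{I\ni n}\min\Big(1,\frac n{|I|}\Big)\|D_I-\Gamma_I\|_{\mathcal F}. \tag{2.7}$$

Since $E\|U_m-V_m\|_{\mathcal F}=O(\sqrt m)$, the first term is negligible for $n\le n_0$ when $m$ is large.

By Lemma 2.5 and (2.1), we can write $\|D_I-\Gamma_I\|_{\mathcal F}\le w_I+r_I$, where $r_I\ge0$ and

$$w_I=CR(|I|)\big(1+|I|^{-\gamma/8}\log^4b_I\big),\qquad Er_I\le w_Ib_I^{-4}\le CR(1)b_I^{-3}.$$

At most $b$ intervals end at $b$, so $E\sum_Ir_I\le CR(1)$. If $n\in I$, then $b_I\le n+|I|$, and (1.2) gives

$$w_I\le CR(n)(|I|/n)^{\eta/2}\quad\text{if }|I|\le n,\qquad w_I\le CR(n)(|I|/n)^{1/2}\quad\text{if }|I|>n .$$

So the $w_I$ contribute at most $CR(n)$ to (2.7). As $R(n)\ge R(1)$, this proves (1.3). $\square$

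**3. Proof of the two principles.**

PROOF OF PROPOSITION 2.1. Take $g$ independent of $(Y,\tau)$. Put $Y_s=\sqrt s\,Y+\sqrt{1-s}\,g$, $Z=N(\tau-\mathbf 1)$ and $a=[Z]$. Let $\varphi$ be bounded and $1$-Lipschitz for $\|\cdot\|$, so that $\|\nabla\varphi\|_K\le1$. For $0<s<1$, the hypothesis and Gaussian integration by parts give

$$\frac d{ds}E\varphi(Y_s)=\frac1{2\sqrt{1-s}}\,E\sum_i(\tau_i-1)\,g_i\,\partial_i\varphi(Y_s).$$

Let $\mu=E(\|\nabla\varphi(Y_s)\|_K\mid Y)\le1$. For fixed $Y$, the function $g\mapsto\varphi(Y_s)/(\sqrt{1-s}\,(\mu+1/\kappa))$ satisfies (2.3). The last expectation is therefore at most $EZ(\mu+1/\kappa)$. The second formula for $[Z]$ gives $EZ\mu\le a(E\mu+1/\kappa)$. Hence

$$\frac d{ds}E\varphi(Y_s)\le\frac a{2\sqrt{1-s}}\Big(E\|\nabla\varphi(Y_s)\|_K+\frac2\kappa\Big). \tag{3.1}$$

Set $\varphi_r(y)=\inf_{\|z\|\le r}\varphi(y+z)$. These functions are $1$-Lipschitz, and $\varphi_{r+r'}=(\varphi_r)_{r'}$. So, wherever $\varphi_r$ is differentiable in $y$, its right derivative in $r$ equals $-\|\nabla\varphi_r\|_K$.

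Take $r(s)=a(1-\sqrt{1-s})$. For $0<s<1$, the vector $Y_s$ has a density, and $\partial_sE\varphi_r(Y_s)$ is jointly continuous in $(s,r)$. By (3.1), the continuous function $s\mapsto E\varphi_{r(s)}(Y_s)$ thus has right derivative at most $a/(\kappa\sqrt{1-s})$. Integrating,

$$E\varphi_a(Y)-E\varphi(g)\le2a/\kappa .$$

By Kantorovich duality, the supremum of the left side over $\varphi$ is the optimal transport cost for $(\|y-y'\|-a)_+$. Indeed, the infimal convolution of a bounded function $\psi$ with this cost is $\varphi_a$, where $\varphi$ is the largest $1$-Lipschitz minorant of $\psi$. So some coupling has $E(\|Y-g\|-a)_+\le2a/\kappa$, and $d(Y,g)\le3a$. $\square$

The rest of the paper is devoted to Proposition 2.2, and (2.4) is assumed throughout. We write $\sigma_k$ for the $k$th largest singular value, $\pi_F$ for the orthogonal projection on a subspace $F$, and $\preceq$ for the order on symmetric matrices.

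Here is the plan. The Hessian of a Gaussian smoothing of $\varphi$ is essentially the diffusion matrix of a martingale with values in $K$. If such a martingale moves quickly in $m$ directions, then their span contains a long vector from a fixed small set. On that set, the quadratic form $\sum\xi_iy_i^2$ is uniformly small. This gains a power of $m/n$, which absorbs all the logarithms of $n/m$ lost on the way.

We first choose a Euclidean structure.

LEMMA 3.1. *For each $T\ge2$, there is an invertible $n\times n$ matrix $A$, with rows of Euclidean norm at most $1$, such that*

$$E\langle g,A^{-1}h(g)\rangle\le\ell:=C_1n\log T \tag{3.2}$$

*for every measurable $h:\mathbb R^n\to K$ with $\max_iEh_i(g)^2\le T^2$. Here $C_1$ depends only on $\eta$.*

PROOF. As $h$ ranges over these functions, the matrices $Eh(g)g^{\mathsf T}$ form a compact, convex, symmetric neighborhood $\mathcal M$ of $0$. For an invertible matrix $B$, let

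$$\lambda(B)=\max_{M\in\mathcal M}\operatorname{tr}B^{\mathsf T}M,\qquad\rho(B)=\text{the largest norm of a column of }B^{-1}.$$

The product $\lambda\rho$ is invariant under scaling, and on $\{\lambda=1\}$ it tends to infinity near the singular matrices. So it has a minimizer, which we normalize by $\rho(B)=1$. Put $A=(B^{-1})^{\mathsf T}$ and $\lambda=\lambda(B)$. The left side of (3.2) is at most $\lambda$.

The one-sided derivative of $\log(\lambda\rho)$ at $B$ in a direction $V$ is

$$\max_{M,Q}\ \operatorname{tr}V^{\mathsf T}\big(M/\lambda-AA^{\mathsf T}QA\big).$$

Here $M$ ranges over the maximizers defining $\lambda$, and $Q$ over the nonnegative diagonal matrices of trace $1$ supported on the indices of the rows of $A$ of norm $1$. This derivative is nonnegative for every $V$. By separation, $M=\lambda AA^{\mathsf T}QA$ for some such $M$ and $Q$. If $a_k=\sigma_k(Q^{1/2}A)$, it follows that

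$$\sum_ka_k^2=1,\qquad\sigma_k(Q^{1/2}M)=\lambda a_k^3. \tag{3.3}$$

Write $M=Eh(g)g^{\mathsf T}$, so that $Mg$ is the first Wiener chaos of $h$. Bernstein's inequality states that $|p'(0)|\le2j\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $j$. So there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2j$, with $\int r^l\,d\mu(r)=1_{\{l=1\}}$ for $0\le l\le j$. Put

$$h'(y)=\int Eh\big(ry+\sqrt{1-r^2}\,g\big)\,d\mu(r)\in2jK .$$

This operation multiplies the $l$th chaos by $\int r^ld\mu$. Each coordinate of $h'(g)-Mg$ therefore has $L_2$ norm at most $2j2^{-j}T$, which is at most $1$ for a suitable $j\le C\log T$.

Since $|Q^{1/2}y|\le\|y\|_\infty$, (2.4) shows that, with probability at least $3/4$, the vector $Q^{1/2}Mg$ lies in a fixed union of at most $e^k$ Euclidean balls of radius $r_k=Cj(n/k)^{1-\gamma}$. Projecting on the first $k$ singular directions and bounding the density, we see that each ball has probability at most $(Cr_k/(\sqrt k\,\lambda a_k^3))^k$. Thus $\lambda a_k^3\le Cr_k/\sqrt k$. By (3.3),

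$$\lambda^{2/3}\le C(jn^{1-\gamma})^{2/3}\sum_{k\le n}k^{-1+2\gamma/3}\le C(jn)^{2/3}.\qquad\square$$

The next lemma says that a martingale in $K$ can move quickly in only a few directions, and that these directions are close to a multiple of $K$.

LEMMA 3.2. *Let $A$, $T$ and $\ell$ be as in Lemma* 3.1, *and let $0<t\le T$. Let $(f_s)_{s\le1}$ be a martingale with values in $K$ such that $df_s=M_s\,dW_s$, where $W$ is a Brownian motion in $\mathbb R^n$. Then there is a process $b_s\ge0$ with $E\int_0^1b_s^2\,ds\le4t\ell$ that has the following two properties.*

(a) *If $4\ell/t\le k\le n$, then $\sigma_k(A^{-1}M_s)^2\le2b_s^2/k$.*

(b) *If a matrix $Y$ satisfies $YY^{\mathsf T}\preceq M_sM_s^{\mathsf T}$ and $\sigma_1(A^{-1}Y)\le a$, then*

$$E_g\operatorname{dist}\big(A^{-1}Yg,\ (2a/t)A^{-1}K\big)^2\le b_s^2,$$

*where the distance is Euclidean.*

PROOF. Put $K'=A^{-1}K$, and let $\Pi$ be the nearest point map onto $K'$. It is $1$-Lipschitz. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Define

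$$\psi(x)=\tfrac12E\operatorname{dist}(x+tg,K')^2,\qquad\bar J(x)=EJ(x+tg).$$

Then $\psi$ is smooth and $\nabla^2\psi=I-\bar J$.

Fix $x\in K'$, and let $v=\Pi(x+tg)-x$. The function $A(v-Ev)$ takes values in $2K$. Its coordinates are centered and $t$-Lipschitz in $g$, so their second moments are at most $t^2$. By (3.2), $E\langle g,v\rangle\le2\ell$. Integration by parts and the formula $\psi(x)=\frac12E|tg-v|^2$ now give

$$\operatorname{tr}\bar J(x)\le\frac{2\ell}t,\qquad\frac{t^2n}2-2t\ell\le\psi(x)\le\frac{t^2n}2. \tag{3.4}$$

Put $x_s=A^{-1}f_s$, $M_s'=A^{-1}M_s$ and

$$b_s^2=\operatorname{tr}\big((I-\bar J(x_s))M_s'M_s'^{\mathsf T}\big).$$

Itô's formula for $\psi(x_s)$ and (3.4) show that $E\int_0^1b_s^2\,ds\le4t\ell$.

For (a), there is a $k$-dimensional subspace $F$ with $\sigma_k(M_s')^2\pi_F\preceq M_s'M_s'^{\mathsf T}$. By (3.4), $b_s^2\ge\sigma_k(M_s')^2(k-2\ell/t)$.

For (b), assume $a>0$ and put $U=A^{-1}Y/a$. With independent standard Gaussian vectors $g^0,g^1,g^2$, set

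$$w^i=x_s+t\big(Ug^i+(I-UU^{\mathsf T})^{1/2}g^0\big),\qquad i=1,2 .$$

Each $w^i$ has the law of $x_s+tg$. The Gaussian Poincaré inequality, applied conditionally on $g^0$, gives

$$E\big|(w^1-\Pi w^1)-(w^2-\Pi w^2)\big|^2\le2t^2E\operatorname{tr}\big((I-J(w^1))^2UU^{\mathsf T}\big)\le\frac{2t^2b_s^2}{a^2}.$$

Now $w^1-w^2$ has the law of $\sqrt2\,tUg$, while $\Pi w^1-\Pi w^2\in2K'$. Multiplying by $a^2/(2t^2)$ proves (b). $\square$

Fix $1\le m\le n$, and put

$$L=n/m,\qquad\Lambda=\log(eL),\qquad\delta=L^{-\gamma/4}.$$

We write $x\lesssim y$ for $x\le C\Lambda^Cy$. Apply Lemma 3.1 with $T=C_2L^2$, where $C_2\ge2$ is large enough that $8\ell/m\le T$. Then $\ell\lesssim n$. Define

$$K_m=\frac1{\delta^2L}K+\delta\sqrt m\,AB_2 .$$

Let $\chi$ be the map that truncates each coordinate to $[-3\sqrt\Lambda,3\sqrt\Lambda]$, and let

$$\Phi_m=\sup\Big\{\frac{|\sum_i\xi_iz_i^2|}{|z|};\ z\in\chi(K_m),\ z\ne0\Big\}.$$

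The set $K_m$ does not depend on $\xi$.

LEMMA 3.3. *We have $[\Phi_m]\lesssim\delta\sqrt m+\sqrt u\,\min(1,\delta\sqrt m)$. Moreover $K_1\subset3B_\infty$.*

PROOF. Put $k_0=\delta^2m$. For $k\ge k_0$, since $1-\gamma\ge1/2$ and $\delta^4=L^{-\gamma}$,

$$\frac1{\delta^2L}\Big(\frac nk\Big)^{1-\gamma}\le\frac1{\delta^2L}\Big(\frac L{\delta^2}\Big)^{1-\gamma}\sqrt{\frac{k_0}k}\le\sqrt{\frac{k_0}k}. \tag{3.5}$$

Convexity and symmetry give $K\subset2e_1(K)B_\infty$. So if $k_0\le1$, then $K_m\subset3\sqrt{k_0}B_\infty$. This proves the second assertion. It also shows that, in all cases, $\chi(K_m)\subset\rho B_\infty$, where $\rho=3\sqrt\Lambda\min(1,\sqrt{k_0})$.

Since $AB_2\subset B_\infty$, the theorem of Carl and Pajor [3] gives $e_k(AB_2)\le C\sqrt{\log(en/k)/k}$ for $k\le n$. The map $\chi$ is a contraction for the supremum norm. With (2.4) and (3.5), we obtain

$$e_{2k}(\chi(K_m))\le C\sqrt\Lambda\,\min\big(1,\sqrt{k_0/k}\big),\qquad1\le k\le n .$$

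For larger $k$, subdividing cubes gives a bound that decays exponentially in $k/n$. As $\log(en/k_0)\le2\Lambda$, the Dudley entropy integral of $\chi(K_m)$ for the supremum norm is $\lesssim\sqrt{k_0}$.

On $\{|z|\le r\}$, the process $\sum\xi_iz_i^2$ has sub-Gaussian increments for the distance $2r\|z-z'\|_\infty$. By Dudley's bound [14], the expected supremum of its absolute value over $\chi(K_m)\cap rB_2$ is $\lesssim r\sqrt{k_0}$. The ratio defining $\Phi_m$ is at most $\sqrt{k_0}$ when $|z|\le\sqrt{k_0}$. The remaining values of $|z|$, which are at most $3\sqrt{\Lambda n}$, fall into $C\Lambda$ dyadic ranges. Hence $E\Phi_m\lesssim\sqrt{k_0}$.

Finally, $\Phi_m$ is a supremum of linear forms in $\xi$ whose coefficient vectors have Euclidean norm at most $\rho$. Talagrand's concentration inequality ([14], Theorem 4.7) gives $[\Phi_m]\le2E\Phi_m+C\rho\sqrt u$. $\square$

Now fix the signs $\xi$. For a matrix $M$, let $\theta_m(M)$ be the supremum of the products $rp$, with $r,p\ge0$, for which some $m$-dimensional subspace $F$ satisfies

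$$r^2\pi_F\preceq MM^{\mathsf T},\qquad\Big|\sum_i\xi_iy_i^2\Big|\ge p|y|^2\quad\text{for all }y\in F. \tag{3.6}$$

To bound $\theta_m$, it is enough to exhibit one suitable vector in each such $F$.

LEMMA 3.4. *For each martingale as in Lemma* 3.2, *there is a process $q_s\ge0$ with $E\int_0^1q_s^2\,ds\lesssim L^2$ such that*

$$\sigma_m(M_s)\le\sqrt L\,q_s,\qquad\theta_m(M_s)\le20\,q_s\big(\delta+\Phi_m/\sqrt m\big).$$

*When $m=1$, we also have $M_sB_2\subset10q_sK_1$.*

PROOF. Let $k=\lceil m/2\rceil$ and $a_s=\sigma_k(A^{-1}M_s)$. Lemma 3.2(a), with $t=4\ell/k\le T$, gives

$$E\int_0^1a_s^2\,ds\le32\ell^2/k^2\lesssim L^2 .$$

Next let $b_s$ be the process of Lemma 3.2 for $t=\delta^2L$, so that $E\int_0^1b_s^2\,ds\lesssim\delta^2mL^2$. Put

$$q_s=2a_s+\frac{2b_s}{\delta\sqrt m}.$$

We drop the index $s$. The squares of the singular values of $A$ sum to at most $n$, and $2k-1\le m$. So $\sigma_m(M)\le\sigma_k(A)\,a\le\sqrt L\,q$.

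Consider $F$, $r>0$ and $p$ as in (3.6). Since $\sigma_k(rA^{-1}\pi_F)\le a$, there is a subspace $F'\subset F$, of dimension $m-k+1\ge m/2$, with $\sigma_1(rA^{-1}\pi_{F'})\le a$. In particular $q>0$. Let

$$w=(r/q)\,\pi_{F'}g .$$

The rows of $A$ have norm at most $1$, so each coordinate of $w$ has variance at most $1$. Each of the following three events has probability at least $3/4$:

$$|w|\ge\frac{r\sqrt m}{10q},\qquad w\in K_m,\qquad|w-\chi(w)|\le\delta\sqrt m .$$

For the first, use the lower tail of the chi-square law. For the second, use Lemma 3.2(b) and Markov's inequality. For the third, note that $E|w-\chi(w)|^2\le2ne^{-9\Lambda/2}\le\delta^2m/4$.

Choose $w\in F$ with all three properties. Then

$$p|w|^2\le\Big|\sum_i\xi_iw_i^2\Big|\le\Phi_m|\chi(w)|+2|w|\,|w-\chi(w)|\le|w|\big(\Phi_m+2\delta\sqrt m\big).$$

The lower bound on $|w|$ gives the estimate for $\theta_m$.

The construction of $w$ used only the first condition in (3.6). If $m=1$ and $0\ne y\in MB_2$, this condition holds with $F=\mathbb Ry$ and $r=|y|$. Since $K_1$ is convex and symmetric, $y\in10qK_1$. $\square$

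PROOF OF PROPOSITION 2.2. Let $\Xi$ be the diagonal matrix with entries $\xi_i$. We first show that every symmetric matrix $H$ satisfies

$$\operatorname{tr}\Xi H\le n+2\sum_{m\le n}\theta_m(H)\log_+\sigma_m(H). \tag{3.7}$$

Write $H=\int_0^\infty(\pi_r^+-\pi_r^-)\,dr$, where $\pi_r^\pm$ is the spectral projection of $\pm H$ on $(r,\infty)$. The range $r\le1$ contributes at most $n$. Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of the compression of $\pm\Xi$ to the range of $\pi_r^\pm$. If $p_m>0$, then $r<\sigma_m(H)$, and the span of the first $m$ eigenvectors satisfies (3.6) with $M=H$ and $p=p_m$. Thus $p_m\le\theta_m(H)/r$. Summing over $m$ and integrating over $r>1$ proves (3.7).

Now let $\varphi$ satisfy (2.3). Choose $c_0\in[1,2]$ so that $\lambda=\frac12(\|\nabla\varphi\|_K+c_0)$ has Gaussian mean $1$. Then $1/2\le\lambda\le2\kappa$ and $\frac12\nabla\varphi\in\lambda K$. Let $W$ be a Brownian motion. Let $y_s$ and $\lambda_s$ be the conditional expectations of $\frac12\nabla\varphi(W_1)$ and $\lambda(W_1)$ at time $s$, and write

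$$dy_s=\lambda_sH_s\,dW_s,\qquad d\lambda_s=\lambda_s\langle v_s,dW_s\rangle .$$

The matrix $\lambda_sH_s$ is the Hessian of a Gaussian smoothing of $\varphi/2$. It is symmetric, and its expectation is $\frac12E\nabla\varphi(g)g^{\mathsf T}$ for every $s<1$. Denote by $\hat E$ the expectation under the probability of density $\lambda_1$. Then

$$\sum_i\xi_iE\,g_i\partial_i\varphi(g)=2\hat E\int_0^1\operatorname{tr}\Xi H_s\,ds. \tag{3.8}$$

By Girsanov's theorem, $\hat W_s=W_s-\int_0^sv_r\,dr$ is a Brownian motion under the new probability. The process $f_s=y_s/\lambda_s$ is then a martingale with values in $K$, and

$$df_s=M_s\,d\hat W_s,\qquad H_s=M_s+f_sv_s^{\mathsf T},\qquad\hat E\int_0^1|v_s|^2\,ds=2\hat E\log\lambda_1\le2u .$$

We apply Lemma 3.4 to this martingale.

For $m<n$, we claim that

$$\sigma_{m+1}(H_s)\le\sigma_m(M_s),\qquad\theta_{m+1}(H_s)\le\theta_m(M_s).$$

The first inequality holds because $H_s-M_s$ has rank at most one. For the second, if $r^2\pi_F\preceq H_s^2$, then $r\pi_F=H_sV$ for a contraction $V$. The subspace $F'=\{y\in F;\ \langle v_s,Vy\rangle=0\}$ has codimension at most one in $F$. It satisfies $r\pi_{F'}=M_sV\pi_{F'}$, so $r^2\pi_{F'}\preceq M_sM_s^{\mathsf T}$, which proves the claim.

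Since $q\log_+(\sqrt L\,q)\le\frac32q\log L+q^2/L$, Lemma 3.4 now gives

$$\hat E\int_0^1\theta_{m+1}(H_s)\log_+\sigma_{m+1}(H_s)\,ds\lesssim L\big(\delta+\Phi_m/\sqrt m\big). \tag{3.9}$$

It remains to treat the first term of the sum in (3.7). Take $m=1$, so that $L=n$ and $K\subset nK_1$. With $q_s'=10q_s+n|v_s|$, we have $H_sB_2\subset q_s'K_1$. By Lemma 3.3, $K_1\subset3B_\infty$, so $\chi$ is the identity on $K_1$. Hence $\theta_1(H_s)\le q_s'\Phi_1$ and $\sigma_1(H_s)\le3\sqrt n\,q_s'$. As $\hat E\int_0^1q_s'^2\,ds\lesssim n^2u$, we get

$$\hat E\int_0^1\theta_1(H_s)\log_+\sigma_1(H_s)\,ds\le C(\log en)^C\,nu\,\Phi_1. \tag{3.10}$$

The right sides of (3.9) and (3.10) do not depend on $\varphi$. Combining (3.7)–(3.10), and now indicating the dependence on $m$, we have for every $\xi$

$$N(\xi)\le Cn+C(\log en)^Cnu\,\Phi_1+C\sum_{m<n}\Lambda_m^CL_m\big(\delta_m+\Phi_m/\sqrt m\big).$$

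We apply $[\,\cdot\,]$ and use Lemma 3.3. The middle term contributes at most

$$C(\log en)^Cu^{3/2}n^{1-\gamma/4}\le Cu^2n^{1-\gamma/8}.$$

For the sum, observe that

$$\min(m^{-1/2},\delta_m)\le m^{-1/8}\delta_m^{3/4}\le n^{-\gamma/8}L_m^{-\gamma/16}.$$

Its contribution is therefore at most

$$C\big(1+\sqrt u\,n^{-\gamma/8}\big)\sum_{m\le n}\Big(\log\frac{en}m\Big)^C\Big(\frac nm\Big)^{1-\gamma/16}\le Cn\big(1+\sqrt u\,n^{-\gamma/8}\big).$$

This proves Proposition 2.2. $\square$
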